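\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[authoryear]{natbib}

\newcommand{\e}{\epsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\ind}{\mathbb I}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bw}{\mathbf w}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}

\title{\bf A Short Proof of the Convergence Properties of Additive TMCMC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

In this note DB stands for \citet{Dutta13}, the supplement to the article
\citep{Dutta14} that introduced transformation-based Markov chain Monte Carlo
(TMCMC). We give a short proof of Theorem~1 of DB in every dimension $k$. In a
suitable basis, two steps of the chain can redraw any one coordinate uniformly.
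Hence $2k$ steps can redraw the whole state uniformly, and the three assertions of
the theorem follow.

\section{Irreducibility, aperiodicity and small sets for additive TMCMC}
\label{sec:main}

We begin with the three notions involved. Here $K$ is a Markov kernel on $\R^k$,
$\lambda$ is Lebesgue measure, all sets and functions are Borel, and
$Kf(\bx)=\int f(\by)\,K(\bx,d\by)$.

\begin{definition}[Irreducibility]
$K$ is $\lambda$-irreducible if, whenever $\bx\in\R^k$ and $\lambda(A)>0$, we have
$K^n(\bx,A)>0$ for some $n\geq1$.
\end{definition}

\begin{definition}[Small set]
A set $E$ is small if there are $n\geq1$, $c>0$ and a nonzero finite measure $\nu$
with $K^n(\bx,\cdot)\geq c\,\nu(\cdot)$ for all $\bx\in E$.
\end{definition}

\begin{definition}[Aperiodicity]
$K$ is aperiodic if $\R^k$ has no partition $\X_1,\ldots,\X_d$ with $d\geq2$ such
that $K(\bx,\X_{j+1})=1$ for all $j$ and all $\bx\in\X_j$, indices being read
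modulo $d$.
\end{definition}

\subsection{The additive chain with a single $\e$}

Fix a target density $\pi$ on $\R^k$, a density $g$ on $(0,\infty)$ and scales
$a_1,\ldots,a_k>0$. As in \citet[Section~2.2]{Dutta14}, each move-type
$\bz\in\{-1,1\}^k$ has a probability $P(\bz)>0$. Put $p=\min_\bz P(\bz)$ and
$\bw_\bz=(z_1a_1,\ldots,z_ka_k)$. From the state $\bx$ the chain draws $\bz\sim P$
and $\e\sim g$ independently. It moves to $\by=\bx+\e\bw_\bz$ with probability
$\min\{1,P(-\bz)\pi(\by)/(P(\bz)\pi(\bx))\}$, and otherwise stays at $\bx$.
Ignoring rejections, we see that its kernel satisfies, for $f\geq0$,
\begin{equation}\label{eq:kernel}
Kf(\bx)\;\geq\;p\sum_{\bz}\int_0^\infty g(\e)\,
\min\left\{1,\frac{\pi(\bx+\e\bw_\bz)}{\pi(\bx)}\right\}f(\bx+\e\bw_\bz)\,d\e .
\end{equation}

In the theorem below, the condition on $\pi$ is that of DB, in the sense in which
their proof uses it (see Section~\ref{sec:assumptions}). The condition on $g$ is
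implied by theirs, which is positivity on compact subsets of $(0,\infty)$.

\begin{theorem}\label{thm:main}
Let $\pi$ be bounded away from $0$ and $\infty$ on compact sets, and let $g>0$
almost everywhere on $(0,\infty)$. Then for each compact $C\subset\R^k$ there is
$c>0$ such that
\begin{equation}\label{eq:main}
K^{2k}(\bx,A)\;\geq\;c\,\lambda(A\cap C)\qquad\text{for all $\bx\in C$ and all $A$.}
\end{equation}
In particular, all nonempty compact sets are small, and $K$ is
$\lambda$-irreducible and aperiodic.
\end{theorem}

\begin{proof}
The vectors $\bw_\bz$ span $\R^k$, since reversing $z_i$ changes the $i$th entry of
$\bw_\bz$ and no other. Choose a basis among them and use its coordinates from now
on; this only multiplies $\lambda$ by a constant. As $\bw_{-\bz}=-\bw_\bz$, for each
$i$ there is now a move-type that adds $\e$ to coordinate $i$ alone, and another
that subtracts it.

Inequality \eqref{eq:main} passes to subsets of $C$, so we may take $C=I^k$ with
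$I=[-r,r]$, $r>0$. Let $\beta=p\inf_C\pi/\sup_C\pi>0$, and write $\bx^{i,u}$ for
$\bx$ with its $i$th coordinate replaced by $u$. Keeping only those two move-types
in \eqref{eq:kernel} gives
\begin{equation}\label{eq:one}
Kf(\bx)\;\geq\;\beta\int_I g(|u-x_i|)\,f(\bx^{i,u})\,du
\qquad(\bx\in C,\ f\geq0).
\end{equation}

Since $g>0$ almost everywhere, we can choose $\delta>0$ so that
$B=\{t\in[-2r,2r]:g(|t|)<\delta\}$ has measure at most $r/2$. For $x_i,v\in I$, the
sets $x_i+B$ and $v+B$ together cover at most half of $I$, and every other $u\in I$
has $g(|u-x_i|)\,g(|v-u|)\geq\delta^2$. Hence, using \eqref{eq:one} twice and
putting $\gamma=\beta^2\delta^2r$, we have for $\bx\in C$
\begin{equation}\label{eq:two}
K^2f(\bx)\;\geq\;\beta^2\int_I\left[\int_I g(|u-x_i|)\,g(|v-u|)\,du\right]
f(\bx^{i,v})\,dv\;\geq\;\gamma\int_I f(\bx^{i,v})\,dv .
\end{equation}
The point $\bx^{i,v}$ is again in $C$, so we may apply \eqref{eq:two} with
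$i=1,\ldots,k$ in turn:
\[
K^{2k}(\bx,A)\;\geq\;\gamma^k\int_I\cdots\int_I\ind_A(v_1,\ldots,v_k)\,
dv_k\cdots dv_1\;=\;\gamma^k\lambda(A\cap C).
\]
This is \eqref{eq:main}.

Every compact set lies in some cube $C$, so it is small, with
$\nu=\lambda(\cdot\cap C)$. Given $\bx$ and $A$ with $\lambda(A)>0$, a large enough
cube has $\bx\in C$ and $\lambda(A\cap C)>0$. Thus $K^{2k}(\bx,A)>0$, which gives
irreducibility. Finally, in a cyclic partition with $d\geq2$ some class $\X_j$ has
positive measure, so $K^{2k}(\bx,\X_j)>0$ for every $\bx$. This forces every $\bx$
into the single class $\X_{j-2k}$, which the chain must nevertheless leave in one
step. The contradiction gives aperiodicity.
\end{proof}

\section{Discussion on the assumptions}
\label{sec:assumptions}

The proof is complete. The remarks in this section only relate our hypotheses to
the wording of DB.

\subsection{The target density}

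DB ask that $\pi$ be ``bounded and positive'' on compact sets, and use this as
$0<\inf_C\pi\leq\sup_C\pi<\infty$. That reading is forced, because for $k\geq2$ a
bounded and pointwise positive $\pi$ can admit a compact set that is not small.

To see this, return to the original coordinates. Let $\bx_n=(1/n,0,\ldots,0)$ and
$L_n=\{\bx_n+\e\bw_\bz:\e>0,\ \bz\in\{-1,1\}^k\}$. The sets $L_n$ are null, miss the
first axis, and have finite pairwise intersections. With $\phi$ the standard normal
density on $\R^k$, put $\pi=\phi/n$ on $L_n\setminus\bigcup_{j<n}L_j$ and $\pi=\phi$
elsewhere. A step from $\bx_n$ is accepted with probability at most
$\phi(\mathbf 0)/(n\phi(\bx_n))\leq2/n$. If $K^m(\bx,\cdot)\geq c\,\nu$ on the
compact set $\{\mathbf 0,\bx_1,\bx_2,\ldots\}$, then for every $n$
\[
c\,\nu(\R^k)\;\leq\;K^m(\bx_n,\R^k\setminus\{\bx_n\})
+K^m(\bx_{n+1},\R^k\setminus\{\bx_{n+1}\})\;\leq\;4m/n ,
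\]
so $\nu=0$.

The other two assertions do hold for any pointwise positive $\pi$. In
\eqref{eq:one}, take $I=\R$ and keep $p\min\{1,\pi(\bx^{i,u})/\pi(\bx)\}$ under the
integral in place of $\beta$. Applying this for $i=1,\ldots,k$ bounds $K^k(\bx,A)$
below by the integral over $A$ of an almost everywhere positive function. So
$K^k(\bx,A)>0$ whenever $\lambda(A)>0$, and aperiodicity follows as before.

\subsection{The density of $\e$}

The proof in DB uses $\inf_{0<\e<R}g(\e)>0$. Their stated hypothesis does not imply
this, as $g(\e)=\e\exp(-\e)$ shows. For this $g$ and $k=2$, their bound
$K^2(\bx,A)\geq c\,\lambda(A\cap C)$, with $C$ a rectangle containing $\bx$, is in
fact false. Indeed, in our coordinates and off the two coordinate lines through
$\bx$, the measure $K^2(\bx,\cdot)$ has a density of at most
$2g(|y_1-x_1|)\,g(|y_2-x_2|)$, which tends to $0$ as $\by\to\bx$. This is why we
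spend two steps on each coordinate.

If one grants that $a=\inf_{0<\e<2r}g(\e)$ is positive, the set $B$ and inequality
\eqref{eq:two} can be deleted from the proof. Applying \eqref{eq:one} for
$i=1,\ldots,k$ then gives $K^k(\bx,A)\geq(\beta a)^k\lambda(A\cap C)$ at once, which
for $k=2$ is a two-step bound of the form obtained in DB.

\section{Comparison with earlier proofs}

\subsection{The proof of DB}

The plan of deducing all three assertions from one lower bound by Lebesgue measure
is due to DB, and in the plane our cube is one of their rectangles with sides along
the diagonals. They write out the case $k=2$, where they list eight matrices of
two-step moves, split the target set among the corresponding cones, and add up the
measures of the pieces. The general case is only indicated. The later papers of
\citet{Dey14,Dey16} refer to DB for the additive chain.

The proof above uses one basis and one order of the coordinates, and merges each
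move with its reverse into a single integral. No enumeration of moves or
decomposition of sets remains, and the argument is the same for all $k$.

\subsection{Proofs for Metropolis algorithms}

Bounding the acceptance probability on a compact set by means of $\inf\pi/\sup\pi$
is standard; see \citet{Mengersen96} and \citet[Theorem~2.2]{Roberts96}. After our
change of basis, the retained moves are those of a random-scan Metropolis sampler.
Updating the coordinates in turn is the usual way to obtain small sets for that
sampler; see \citet{Roberts98} and \citet{Fort03}. Those two papers assume increment
densities bounded below near zero, so their results do not cover every $g$ allowed
by DB. For proposals with a density on $\R^k$, \citet[Proposition~2.1]{Liu26} replace
such a lower bound by positivity and semicontinuity assumptions, and then appeal to
the theory of T-chains and petite sets.

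Here the lack of a lower bound on $g$ is handled by the two sentences before
\eqref{eq:two}. They are an elementary instance of the overlap argument behind the
theorem of \citet{Steinhaus20} on difference sets. A more elaborate form of that
argument underlies the general existence theorem for small sets
\citep[Section~5.2]{Meyn93}. The proof of Theorem~\ref{thm:main} invokes none of
these results. It needs only a linear change of variables, Tonelli's theorem and
continuity of measure.

\end{document}
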